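\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\begin{document}
\title{On the Price of Cheap Iterations in Accelerated Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Accelerated coordinate descent minimizes a convex function of $n$ variables with $\mathcal{O}(Q)$ partial derivatives, where $Q=R\varepsilon^{-1/2}\sum_i\sqrt{L_i}$, but each of its iterations changes the whole query point. Catalyst accelerated coordinate descent changes $\mathcal{O}(1)$ coordinates per iteration on average, but its bound can be $\sqrt n$ times larger. We ask whether the two advantages can be combined, and show that they cannot, even up to polylogarithmic factors. The worst-case number of one-coordinate steps is $2^{\Theta(\sqrt{\log n})}Q$. For scalar coordinates we prove the lower bound for all zero-respecting methods that draw their sequence of coordinates in advance. For blocks of large dimension we prove it for all randomized methods. In both cases the method may receive the full gradient for free. A nested proximal envelope gives the matching upper bound.
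\end{abstract}

\section{Introduction}

Coordinate descent is useful when a partial derivative is cheap to recompute after one coordinate has changed. A typical example is the SoftMax function of a matrix with $s$ nonzeros per column, for which such an update costs $\mathcal{O}(s)$ operations. Acceleration conflicts with this property, because momentum moves all coordinates at once \cite{nesterov2012}.

Let $L_1,\dots,L_n$ be the coordinate Lipschitz constants of the gradient, let $R$ bound the distance to a solution, and let $\varepsilon$ be the required accuracy. Put
$$S=\sum_{i=1}^n\sqrt{L_i},\qquad Q=\frac{SR}{\sqrt\varepsilon}.$$
The accelerated coordinate descent method (ACDM) \cite{allenzhu,nesterovstich} needs $\mathcal{O}(Q)$ partial derivatives, but may rewrite $n$ coordinates between two of them. Pasechnyuk and Matyukhin \cite{source}, following \cite{adaptive}, instead run the plain coordinate descent method (CDM) inside a Catalyst envelope \cite{catalyst}. Their iterations are cheap, and their number is $\widetilde{\mathcal{O}}\big(R\sqrt{n\sum_iL_i/\varepsilon}\big)$. For equal $L_i$ this is $Q$ up to a logarithm. For $L_1=n^2$ and $L_2=\dots=L_n=1$ it is about $\sqrt n\,Q$.

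This suggests the following question. \emph{If every change of a coordinate of the query point is counted, can one still reach accuracy $\varepsilon$ in $\widetilde{\mathcal{O}}(Q)$ steps?} Lower bounds that count only derivatives cannot decide it, since $\mathcal{O}(Q)$ derivatives suffice. We give a negative answer in two models, and show that in both the unavoidable loss is $2^{\Theta(\sqrt{\log n})}$. This factor exceeds every power of $\log n$ and is smaller than every power of $n$. The lower bounds are the contribution of the paper. The upper bound is a short combination of known ideas, included to show that they are sharp.

Section~\ref{bounds} states the results and proves the upper bound. Section~\ref{hard} constructs the function behind both lower bounds. Sections~\ref{related} and~\ref{softmax} discuss earlier work and the SoftMax problem. The longer proofs are in the appendices.

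\section{Acceleration with one-coordinate steps}

\subsection{Complexity bounds}\label{bounds}

Let $x=(x^1,\dots,x^n)$ consist of $n$ Euclidean blocks. In the \emph{scalar case} every block is one coordinate. We consider the problem $\min_x f(x)$ under the following assumptions:
\begin{enumerate}
\item $f$ is convex and differentiable;
\item the partial gradient $\nabla_if$ is $L_i$-Lipschitz in $x^i$, with $L_i>0$;
\item $f$ has a minimizer $x_*$ with $\|x_*\|\le R$.
\end{enumerate}

A \emph{method with $N$ steps} knows $L_1,\dots,L_n$, $R$ and $\varepsilon$. It visits points $x_0=0,x_1,\dots,x_N$ and outputs a point $x_{N+1}$. Each point may depend on random bits and on $f$ and $\nabla f$ at all earlier points. For $1\le t\le N$, the points $x_{t-1}$ and $x_t$ differ in at most one block $i_t$. The method \emph{has accuracy $\varepsilon$} if $\mathbb{E}f(x_{N+1})-f(x_*)\le\varepsilon$ for every admissible $f$.

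A method is \emph{oblivious} if $i_1,\dots,i_N$ are drawn before the run, from an arbitrary joint distribution. It is \emph{zero-respecting} \cite{cdhs} if $x_t^i\ne0$ implies that $\nabla_if(x_{t'})\ne0$ for some $t'<t$. Cyclic and randomized CDM have both properties. So do ACDM and Catalyst CDM with a fixed number of inner iterations, once their full-vector updates are carried out block by block.

\begin{theorem}\label{upper}
For $n\ge2$ and blocks of any dimensions, there is an oblivious zero-respecting method with accuracy $\varepsilon$ that reads at most one partial gradient at each point and has
$$N=\mathcal{O}\Big(\sqrt{\log n}\;4^{\sqrt{\log_2 n}}\,(n+Q)\Big).$$
\end{theorem}

In the next two theorems, $c>0$ is an absolute constant and $n$ is any sufficiently large integer.

\begin{theorem}\label{scalar}
In the scalar case there are $L_1,\dots,L_n$, $R$ and $\varepsilon$ with $Q\ge n$ such that every oblivious zero-respecting method with accuracy $\varepsilon$ has $N\ge2^{c\sqrt{\log n}}Q$.
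\end{theorem}
\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

\begin{theorem}\label{block}
There are $L_1,\dots,L_n$ with the following property. For all $R,\varepsilon$ with $Q\ge n$ and all sufficiently large block dimensions, every method with accuracy $\varepsilon$ has $N\ge2^{c\sqrt{\log n}}Q$. This remains true if each step may also reset any number of blocks to values that they have had before.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

The last claim shows that keeping many cached points does not help. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\caption{Number of one-coordinate steps when $Q\ge n$}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Method & Steps & Source\\ \hline
ACDM & $\mathcal{O}(nQ)$ & \cite{allenzhu,nesterovstich}\\ \hline
Catalyst CDM & $\widetilde{\mathcal{O}}\big(R\sqrt{n\sum_iL_i/\varepsilon}\big)\le\widetilde{\mathcal{O}}(\sqrt n\,Q)$ & \cite{source}\\ \hline
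Nested envelope & $2^{\mathcal{O}(\sqrt{\log n})}Q$ & Theorem~\ref{upper}\\ \hline
Lower bound & $2^{\Omega(\sqrt{\log n})}Q$ & Theorems~\ref{scalar}, \ref{block}\\ \hline
\end{tabular}
\end{table}

We turn to the upper bound. Call a randomized map $\widetilde x\mapsto(v,z)$ a \emph{$\lambda$-step} if
\begin{equation}\label{step}
\mathbb{E}\Big[f(v)+\frac1{2\lambda}\|z-u\|^2\Big]\le f(u)+\frac1{2\lambda}\|\widetilde x-u\|^2\quad\text{for all }\widetilde x,u.
\end{equation}
With $g=(\widetilde x-z)/\lambda$, this is equivalent to
\begin{equation}\label{step2}
\mathbb{E}\Big[f(v)+\langle g,u-\widetilde x\rangle+\frac\lambda2\|g\|^2\Big]\le f(u).
\end{equation}
The accelerated envelope turns such a step into a longer one, so it can be applied to itself.

\begin{algorithm}[ht]
\caption{Accelerated envelope of a $\lambda$-step $\mathcal M$}\label{env}
\textbf{Input:} a point $\widetilde x$, a number of calls $b$\;
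$A_0\leftarrow0$; $v_0\leftarrow\widetilde x$; $z_0\leftarrow\widetilde x$\;
\For{$j=1,\dots,b$}{
$a_j\leftarrow\big(\lambda+\sqrt{\lambda^2+4\lambda A_{j-1}}\big)/2$; $A_j\leftarrow A_{j-1}+a_j$\;
$\widetilde x_j\leftarrow(A_{j-1}v_{j-1}+a_jz_{j-1})/A_j$\;
$(v_j,z)\leftarrow\mathcal M(\widetilde x_j)$; $g_j\leftarrow(\widetilde x_j-z)/\lambda$\;
$z_j\leftarrow z_{j-1}-a_jg_j$\;
}
\Return $(v_b,z_b)$\;
\end{algorithm}

\begin{lemma}\label{compose}
Algorithm~\ref{env} is an $A_b$-step, and $A_b\ge\lambda b^2/4$.
\end{lemma}
\begin{proof}
Condition on the first $j-1$ calls. Add \eqref{step2} at $v_{j-1}$ and at $u$, with weights $A_{j-1}$ and $a_j$. Since $a_j^2=\lambda A_j$, we get
$$\mathbb{E}\Big[A_jf(v_j)+a_j\langle g_j,u-z_{j-1}\rangle+\frac{a_j^2}2\|g_j\|^2\Big]\le A_{j-1}f(v_{j-1})+a_jf(u).$$
The last two terms on the left add up to $\frac12\|z_j-u\|^2-\frac12\|z_{j-1}-u\|^2$. Summing over $j$ and dividing by $A_b$ gives \eqref{step}. Finally, $\sqrt{A_j}-\sqrt{A_{j-1}}\ge a_j/(2\sqrt{A_j})=\sqrt\lambda/2$. \qed
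\end{proof}

\begin{proof}[of Theorem~\ref{upper}]
Let $\mathcal M_0$ draw $i$ with probability $p_i=\sqrt{L_i}/S$ and return
$$v=\widetilde x-\nabla_if(\widetilde x)/L_i,\qquad z=\widetilde x-\nabla_if(\widetilde x)/(S^2p_i),$$
where $\nabla_if$ is padded with zeros. For $\lambda=S^{-2}$ we have $\mathbb{E}g=\nabla f(\widetilde x)$ and $f(v)+\frac\lambda2\|g\|^2\le f(\widetilde x)$. By convexity, $\mathcal M_0$ is an $S^{-2}$-step.

Put $\kappa=\lceil\sqrt{\log_2n}\rceil$ and $b=\lceil n^{1/\kappa}\rceil$, so that $b\le2^\kappa$ and $n\le b^\kappa\le2^\kappa n$. Let $\mathcal M_\ell$ be the envelope of $\mathcal M_{\ell-1}$ with $b$ calls. By Lemma~\ref{compose}, $\mathcal M_\kappa$ is a $\lambda$-step with $\lambda\ge(b/2)^{2\kappa}S^{-2}$. Run its envelope from $0$ with $b'=\lceil\sqrt2\,2^\kappa Q/b^\kappa\rceil$ calls. Then \eqref{step} with $u=x_*$ bounds the expected error by $2R^2/(\lambda b'^2)\le\varepsilon$.

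Draw all indices in advance. A call of $\mathcal M_\ell$ uses $b^\ell$ of them, and all its points agree with its input outside these blocks. Rewriting these blocks takes us from the last query of one subcall to the first query of the next. Hence the number of steps inside the call satisfies $C_\ell\le bC_{\ell-1}+b^{\ell+1}$ with $C_0=0$, which gives $C_\kappa\le\kappa b^{\kappa+1}$. Between two calls of $\mathcal M_\kappa$ we rewrite all $n$ blocks. In total,
$$N\le b'(\kappa b+1)b^\kappa\le(\kappa2^\kappa+1)\,2^\kappa\,(n+\sqrt2\,Q).$$
The method is oblivious and zero-respecting by construction. \qed
\end{proof}

\subsection{The hard function}\label{hard}

The method above loses a constant factor at every level of nesting. We now build a function with $K$ levels that forces such a loss at each of them. From now on, all inequalities are claimed for sufficiently large $K$. Put
$$H=8^K,\quad k=2^{14K},\quad J=\frac{k}{200H},\quad W_\ell=2^K(5k)^\ell,\quad d_0=1,\quad d_\ell=k^{\ell-1/2}\ \ (\ell\ge1).$$
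For an integer $m\ge2H$, let
$$Z=m(\sqrt{18}\,k)^K,\qquad\Gamma=(4.4/\sqrt{18})^K\ge1.03^K.$$

The function is indexed by a forest in which every node $\nu$ has a \emph{level} and a \emph{height} $h_\nu>0$. Nodes of level $0$ are leaves. The nodes are arranged in ordered lists, called \emph{stacks}. We write $j_\nu\ge1$ for the position of $\nu$ in its stack and $\nu^+$ for the next node. The roots form one stack of $m$ nodes of level $K$ and height $1/m$. A node of level $\ell\ge1$ and height $h$ has three stacks of children:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Stack $\sigma$ & Number of nodes & Level & Height\\ \hline
$0$ & $4k$ & $\ell-1$ & $h/(4k)$\\ \hline
$1$ & $k$ & $\ell-1$ & $2h/k$\\ \hline
$2$ (the \emph{wall}) & $W_\ell$ & $0$ & $Hh/W_\ell$\\ \hline
\end{tabular}
\end{center}
Let $\sigma_\mu$ be the stack number of a child $\mu$. With one real variable $y_\nu$ per node, define
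\begin{align*}
F_\nu(y)&=\max\Big\{-y_\nu,\ \max_{\mu\text{ child of }\nu}\big[F_\mu(y)+\sigma_\mu y_\nu-j_\mu h_\mu\big]\Big\},\\
F(y)&=\max\Big\{-2,\ \max_{\mu\text{ root}}\big[F_\mu(y)-j_\mu h_\mu\big]\Big\}.
\end{align*}
Thus $F$ is the maximum of $-2$ and of one affine piece per node. The piece of a node involves only its own variable and those of its ancestors, with coefficients in $[-1,2]$.

The idea is as follows. Each stack must be processed in order. Stacks $0$ and $1$ multiply the squared distance to the solution by $16k^2+2k^2$, so an accelerated bound allows time $\sqrt{18}\,k\approx4.24k$ for these $5k$ children. A method can work on both stacks at once only while their values are nearly equal. The values fall at different rates, so keeping them equal requires many small changes of $y_\nu$. Without such changes only about half of stack $1$ overlaps with stack $0$, and the time is about $4.5k$. The wall keeps the value of a node within $\mathcal{O}(H)$ heights of its starting value while it is being processed. This lets the losses multiply across levels.

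To smooth $F$, take a Euclidean space $E_0\oplus\dots\oplus E_K$ and orthonormal vectors $\xi_\nu$, with $\xi_\nu\in E_\ell$ for nodes of level $\ell$. Let $\theta_\nu=1/8$ for leaves and $\theta_\nu=1/(32k)$ for other nodes. Put
$$g_\nu=\sqrt{\theta_\nu h_\nu/3},\qquad y_\nu(p)=g_\nu\langle\xi_\nu,p\rangle,\qquad
\varphi(w)=\min_p\Big\{F(y(p))+\tfrac12\|p-w\|^2\Big\}.$$
The Moreau envelope $\varphi$ is convex and has a $1$-Lipschitz gradient. If $p(w)$ is the minimizer, then $\nabla\varphi(w)=w-p(w)$ is a convex combination of the gradients of the pieces that attain the maximum at $p(w)$. Call $\nu$ \emph{active} at $w$ if one of these pieces belongs to the subtree of $\nu$, which includes $\nu$ itself. Then
\begin{equation}\label{shift}
|y_\nu(p(w))-g_\nu\langle\xi_\nu,w\rangle|\le2g_\nu^2,\qquad
\langle\xi_\nu,\nabla\varphi(w)\rangle=0\ \text{ unless $\nu$ is active.}
\end{equation}

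\begin{lemma}\label{radius}
The minimum of $\varphi$ is $-2$. It is attained at a point $w_*$ whose component in $E_\ell$ has norm at most $20Z/d_\ell$ for every $\ell$.
\end{lemma}
\begin{proof}
Let $u_\nu=1$ for roots, and $u_\mu=(1+\sigma_\mu)u_\nu$ for a child $\mu$ of $\nu$. At $y=2u$, induction gives $F_\nu=-2u_\nu$, so $F=-2$. Take $w_*=\sum_\nu(2u_\nu/g_\nu)\xi_\nu$. Its squared coefficients are $12e_\nu/\theta_\nu$, where $e_\nu=u_\nu^2/h_\nu$.

The sum of $e_\mu$ over the roots is $m^2$. Over the three stacks of $\nu$ it equals $16k^2e_\nu$, $2k^2e_\nu$ and $9W_\ell^2e_\nu/H$. Hence the nodes of level $\ell$ outside walls contribute $Z^2(18k^2)^{-\ell}$. All walls together contribute at most $9K(100/18)^KZ^2/H\le Z^2$. The squared norm of the component is therefore at most $192Z^2$ for $\ell=0$, and at most $384k^{1-2\ell}Z^2$ for $\ell\ge1$. \qed
\end{proof}

Consider a finite sequence $w_0,w_1,\dots$, and write $y_\nu(t)$ and $F_\nu(t)$ for the values at $p(w_t)$. The \emph{discovery time} $\tau_\nu\le\infty$ is the first $t$ at which $\nu$ is active. A child is never discovered before its parent. Call the sequence \emph{blind} if
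$$|\langle\xi_\nu,w_t\rangle|\le g_\nu\quad\text{for all $\nu$ and all }t\le\tau_\nu.$$
Call it \emph{successful} if $\varphi\le-1$ at its last point.

\begin{lemma}\label{order}
A blind sequence has the following properties.
\begin{enumerate}
\item[(a)] If $t\le\tau_\nu$, then $|F_\nu(t)|\le2\theta_\nu h_\nu\le h_\nu/4$.
\item[(b)] If $t=\tau_{\nu^+}<\infty$, then $\tau_\nu<t$ and $y_\nu(t)\ge3h_\nu/4$. Moreover, all children of $\nu$ in stacks $0$ and $1$, except possibly the last of each, are discovered before $t$.
\item[(c)] If the sequence is successful, all roots except possibly the last are discovered before the last point.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{shift}, $|y_\nu(t)|\le3g_\nu^2=\theta_\nu h_\nu$. By induction, $F_\mu(t)-j_\mu h_\mu\le0$ for every child $\mu$. The claim follows from the definition of $F_\nu$.

(b) Since $\nu^+$ is active, (a) gives
$$-y_\nu(t)\le F_\nu(t)\le F_{\nu^+}(t)-h_\nu\le-(1-2\theta_\nu)h_\nu\le-3h_\nu/4.$$
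So $\tau_\nu<t$ by (a). Let $\mu$ lie in stack $0$ or $1$ of $\nu$, let $r\le4k$ be the size of that stack, and let $j_\mu<r$. Since $(1+\sigma_\mu)h_\nu=rh_\mu$,
$$F_\mu(t)\le F_\nu(t)-\sigma_\mu y_\nu(t)+j_\mu h_\mu\le(j_\mu-r+2\theta_\nu r)h_\mu\le-3h_\mu/4.$$
Again (a) gives $\tau_\mu<t$.

(c) At the last point, $F\le\varphi\le-1$. Hence $F_\mu\le-h_\mu$ for every root with $j_\mu<m$, and (a) applies. \qed
\end{proof}

Let the sequence be blind and successful. A node is \emph{essential} if its path from the root avoids all walls and the last $H$ positions of every stack. Its \emph{lifetime} is the integer interval $I_\nu=[\tau_\nu,\tau_{\nu^+})$. By Lemma~\ref{order}, lifetimes are nonempty and do not contain the last time. They are disjoint within a stack, and the lifetime of a child lies in that of its parent. Consequently,
\begin{equation}\label{alive}
\text{each time belongs to at most $2^{K-\ell}$ lifetimes of level $\ell$.}
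\end{equation}

Split the times into $T$ intervals, called \emph{rounds}. The splitting is \emph{$q$-fine} if no round contains the discovery times of more than $q$ nodes of one stack. An essential node $\nu$ of level $\ell\ge1$ is \emph{long} if $I_\nu$ meets at least $W_\ell/q$ rounds. It is \emph{restless} if it is not long and the function $t\mapsto\langle\xi_\nu,w_t\rangle$ on $I_\nu$ does at least one of the following:
\begin{itemize}
\item it takes more than $J$ values outside $[-g_\nu,g_\nu]$;
\item it is nonconstant within each of more than $J$ rounds.
\end{itemize}

\begin{lemma}\label{count}
Let a blind successful sequence have a $q$-fine splitting into $T$ rounds, where $1\le q<H$ is an integer. If $B_\ell$ is the number of restless nodes of level $\ell$, then
$$\frac{\Gamma Z}2\le4qT+\sum_{\ell=1}^K(5k)^\ell B_\ell.$$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

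Both lower bounds follow by embedding $\varphi$ so that the number of coordinates or blocks of level $\ell$ is proportional to $d_\ell$. This makes restless nodes expensive.

\subsection{Comparison with related results}\label{related}

Lee and Sidford \cite{leesidford} and Fercoq and Richt\'arik \cite{approx} avoid full-vector operations by storing the query point as a combination of two vectors. This works when a partial derivative can be read cheaply from that representation, as for sums of functions of sparse linear forms. Podlipnova et al.\ \cite{podlipnova} recently extended this approach to sums of exponentials. They also point out that the normalizing sum obstructs it for SoftMax. Theorem~\ref{block} shows that some structure of this kind is necessary: cheap one-block updates alone do not give the rate of ACDM.

The lower bounds of Lan and Zhou \cite{lanzhou} and of Hannah, Feng and Yin \cite{a2bcd} count partial gradients of methods that satisfy a span condition. They match the accelerated rates. Separate gradient counts for different blocks are obtained in \cite{minmin} for two blocks and in \cite{multiblock} for many. None of these works charges for moving the query point. We know of no published lower bound for this problem that exceeds $n+Q$ by an unbounded factor.

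Several of our tools are borrowed. Algorithm~\ref{env} is the accelerated proximal scheme of \cite{guler}. Inner procedures that return two points appear in \cite{sliding,recapp}, and nested envelopes appear in \cite{separation}. A single stack of leaves is the chain of Nemirovski and Yudin \cite{ny}, smoothed as in \cite{guzman}. Hiding a chain by a random rotation is standard; see \cite{woodworth,cdhs}. The new elements are the coupled stacks, the walls and Lemma~\ref{count}.

\subsection{Application to the SoftMax function}\label{softmax}

The main example of \cite{source} is
$$f(x)=\gamma\ln\sum_j\exp([Ax]_j/\gamma)-\langle b,x\rangle.$$
Put $\alpha_i=\max_j|A_{ji}|$. The second derivative in $x^i$ is a variance of entries of the $i$th column divided by $\gamma$, so we may take $L_i=\alpha_i^2/\gamma$. Suppose that every column has between $1$ and $s$ nonzeros. If the exponentials and their sum are stored, then a step costs $\mathcal{O}(s)$ exact arithmetic operations. The vectors of each envelope can be stored as sparse differences from its input. After initialization, Theorem~\ref{upper} therefore gives the operation count
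$$2^{\mathcal{O}(\sqrt{\log n})}\,s\,\Big(n+\frac{\|\alpha\|_1R}{\sqrt{\gamma\varepsilon}}\Big).$$
The bound for Catalyst CDM has $\sqrt n\,\|\alpha\|_2$ in place of $\|\alpha\|_1$.

By Theorem~\ref{scalar}, an analysis of an oblivious zero-respecting method that uses only Assumptions 1--3 cannot reduce the first factor to a power of $\log n$. Our hard function is not itself a SoftMax function, so an analysis that uses this particular formula might do better.

\section{Conclusion}

Changing one coordinate at a time costs accelerated coordinate descent a worst-case factor $2^{\Theta(\sqrt{\log n})}$. Thus the logarithmic overhead of Catalyst CDM for equal $L_i$ does not extend to general $L_i$, and a constant loss per level of nested envelopes cannot be avoided.

The result is asymptotic. Our constant $c$ is small, and we do not determine the best constant in the exponent. We also leave open the scalar case for methods that choose coordinates adaptively or are not zero-respecting. By Theorem~\ref{block}, any improvement there must use the low dimension of the blocks.

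\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{count}}\label{app:count}

Call an essential leaf \emph{clean} if none of its ancestors is long or restless.

\paragraph{Step 1: the walls confine the values.}
We claim that if a clean leaf is discovered at time $t$, then
\begin{equation}\label{rigid}
|F_\nu(t)|\le3Hh_\nu\quad\text{for every node $\nu$ on its path.}
\end{equation}
For the leaf this is Lemma~\ref{order}(a). Suppose that it holds for the child $\mu$ of $\nu$ on the path, and write $h=h_\nu$. Then $|F_\mu(t)|\le6Hh/k\le h$, so $a=F_\mu(t)-j_\mu h_\mu$ lies in $[-3h,h]$. Since $\mu$ is active, $F_\nu(t)=a+\sigma_\mu y_\nu(t)$. This settles the case $\sigma_\mu=0$.

Let $\sigma_\mu=1$. The inequality $F_\nu(t)\ge-y_\nu(t)$ gives $F_\nu(t)\ge a/2$. Since $\nu$ is not long and the splitting is $q$-fine, the last leaf of its wall has not been discovered by time $t\in I_\nu$. Lemma~\ref{order}(a), applied to that leaf, gives
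$$F_\nu(t)\ge2y_\nu(t)-2Hh=2F_\nu(t)-2a-2Hh.$$
Hence $F_\nu(t)\le(2H+2)h\le3Hh$, which proves \eqref{rigid}.

\paragraph{Step 2: the two stacks overlap little.}
Fix an essential node $\nu$ that is not a leaf. \emph{Mark} a child in its stack $1$ if a clean leaf in the subtree of that child is discovered in the same round as a clean leaf in the subtree of a child in stack $0$. We claim that $\nu$ has at least $4.4k$ unmarked essential children. Long and restless nodes have no marked children, so assume that $\nu$ is neither.

Let $i(t)$ and $j(t)$ count the nodes of stacks $0$ and $1$ discovered up to and including time $t$. Put $\eta=2h_\nu/k$, so that the heights in these stacks are $\eta/8$ and $\eta$. For each marked child, choose discovery times $t'$ (in stack $1$) and $t$ (in stack $0$) that witness the mark. The two children involved have positions $j(t')$ and $i(t)$.

Between $t$ and $t'$ each count changes by at most $q<H$. Both children are essential, so at both times each stack still has an undiscovered node. At each of the two times, compare the active child with the first undiscovered node of the other stack. By \eqref{rigid} and Lemma~\ref{order}(a),
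\begin{align*}
3H\eta+y_\nu(t')-j(t')\eta&\ge-\big(i(t')+\tfrac54\big)\eta/8,\\
\big(3H-i(t)\big)\eta/8&\ge y_\nu(t)-\big(j(t)+\tfrac54\big)\eta.
\end{align*}
Using again that the counts change by less than $H$, we obtain
\begin{equation}\label{strip}
\frac{y_\nu(t)}\eta-\frac{3H}2-\frac54\ \le\ j(t')-\frac{i(t')}8\ \le\ \frac{y_\nu(t')}\eta+3H+\frac5{32}.
\end{equation}

First consider the marks with $\langle\xi_\nu,w_t\rangle\ne\langle\xi_\nu,w_{t'}\rangle$. They arise in at most $J$ rounds. A round meets at most $q+1\le H$ lifetimes in stack $1$, so there are at most $JH$ such marks.

For any other mark, let $v$ be the common value of the two inner products, and put $u=j(t')-\lfloor i(t')/8\rfloor$. Note that $3g_\nu^2=\eta/64$. By \eqref{shift} and \eqref{strip}, $u$ is within $3H+2$ of $g_\nu v/\eta$. If $|v|\le g_\nu$, it is also within $3H+2$ of $0$. Since $\nu$ is not restless, all these integers $u$ lie in a set $U$ with
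$$|U|\le(J+1)(6H+5)\le7H(J+1).$$

List these marks by position, which also orders their times $t'$. From one mark to the next, $j(t')$ grows by at least $1$, and $\lfloor i(t')/8\rfloor$ grows by some integer $\delta\ge0$. The increment of $u$ is thus at least $1-\delta$. The increment of the rank of $u$ in $U$ is also at least $1-\delta$: the rank increases if $\delta=0$, and it drops by at most $\delta-1$ otherwise. The numbers $\delta$ add up to at most $4k/8$. Hence there are at most $k/2+|U|$ such marks.

The number of unmarked essential children is therefore at least
$$5k-2H-JH-k/2-7H(J+1)\ge4.5k-17HJ\ge4.4k.$$

\paragraph{Step 3: counting leaves.}
By Step 2, at least $(m-H)(4.4k)^K\ge\Gamma Z/2$ essential leaves have no marked node on their path. We bound separately those that are clean and those that are not.

Suppose that two clean ones are discovered in the same round. Their paths separate within one stack, since otherwise one of the paths would contain a mark. So either the two leaves lie in the same stack, or their parents have disjoint lifetimes. By Lemma~\ref{order}(b), the lifetime of a parent contains at least $4k-1>q$ discoveries from one stack, so it is not contained in a round. At most two disjoint intervals can meet a round without being contained in it. Each round therefore accounts for at most $2q$ of these leaves, and all rounds for at most $2qT$.

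The lifetime of a long node of level $\ell$ contains the starting times of at least $W_\ell/q-1\ge W_\ell/(2q)$ rounds. By \eqref{alive}, there are at most $2^{K-\ell}\cdot2qT/W_\ell$ such nodes. A node of level $\ell$ has at most $(5k)^\ell$ essential leaves in its subtree. So at most $\sum_{\ell\ge1}2^{-\ell}\cdot2qT\le2qT$ essential leaves have a long ancestor, and at most $\sum_\ell(5k)^\ell B_\ell$ have a restless one. Adding the three bounds proves the lemma. \qed

\section{Proof of Theorem~\ref{scalar}}\label{app:scalar}

\paragraph{The instance.}
Take $K=\lfloor\frac16\sqrt{\log_2n}\rfloor$, $m=2H$ and $q=30K^2$. The number $M$ of nodes is at most $m(2+K2^K)(5k)^K$. Hence $M$, $\Gamma Z$ and $d_K$ are all at most $2^{14K^2+\mathcal{O}(K)}$.

Let $D$ be the largest even integer with $D\sum_\ell d_\ell\le n$. Since $n\ge2^{36K^2}$, we have $D\ge2M$. Split the coordinates into groups $G_0,\dots,G_K$ of sizes $Dd_\ell$, and add the remaining ones, fewer than $4d_K$, to $G_K$. Place the nodes of level $\ell$ at distinct uniformly random coordinates $\pi(\nu)\in G_\ell$, and let $\xi_\nu$ be the corresponding basis vectors. Define
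$$f(x)=\varphi(w),\qquad w^i=x^i/d_\ell\quad\text{for }i\in G_\ell.$$
We may take $L_i=d_\ell^{-2}$ on $G_\ell$, so $D\le S\le(K+2)D$. By Lemma~\ref{radius} we may take $R=20Z\sqrt{K+1}$. With $\varepsilon=1/2$,
$$n\le DZ\le Q\le\mathcal{O}(K^{3/2})\,DZ.$$

Suppose that $N\le\Gamma ZD/(64q)$. Fix the random bits of the method, and with them the indices $i_t$. By \eqref{shift} and the zero-respecting property, coordinate $\pi(\nu)$ is zero at all times $t\le\tau_\nu$. So the sequence $w_0,\dots,w_{N+1}$ is blind.

As rounds take $\{0\}$, $\{N+1\}$, and consecutive intervals of $D/2$ steps, the last of which may be shorter. Their number satisfies $T\le2N/D+3\le\Gamma Z/(16q)$.

\paragraph{The splitting is likely to be $q$-fine.}
If it is not, some round contains the discovery times of $q+1$ consecutive nodes of a stack. Let $\nu$ be one of the first $q$ of them. Its coordinate is zero at time $\tau_\nu$. By Lemma~\ref{order}(b) and \eqref{shift}, it is nonzero at time $\tau_{\nu^+}$. So all these $q$ coordinates are among the at most $D/2$ indices scheduled in that round. For a given round and given nodes this has probability at most $2^{-q}$. The total failure probability is at most $TM2^{-q}=o(1)$ as $K\to\infty$.

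\paragraph{Restless nodes are rare.}
Fix a node $\nu$ of level $\ell\ge1$ and the positions of all other nodes. We claim that $\tau_\nu$ does not depend on $\pi(\nu)$. Two choices of $\pi(\nu)$ give functions that differ by an exchange of two coordinates. Until $\nu$ is discovered, both coordinates stay zero, so the same nodes are active in the two runs. While $\nu$ is inactive, both partial derivatives vanish and the oracle answers coincide. The claim follows by induction on $t$.

The position $\pi(\nu)$ is uniform on at least $Dd_\ell/2$ coordinates. The expected number of times that it is scheduled in the $W_\ell D/2$ steps after $\tau_\nu$ is therefore at most $W_\ell/d_\ell$. If $\nu$ is restless, this number exceeds $J$. By Markov's inequality, the probability of that is at most
$$\frac{W_\ell}{d_\ell J}\le\frac{200H\,10^K}{\sqrt k}=200\,(5/8)^K.$$
Put $B_\ell=0$ when the sequence is not successful. There are $m(5k)^{K-\ell}$ nodes of level $\ell$, so
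$$\mathbb{E}\sum_{\ell=1}^K(5k)^\ell B_\ell\le200K\,m\,(25k/8)^K=o(\Gamma Z).$$

\paragraph{Conclusion.}
We have $4qT\le\Gamma Z/4$. By Lemma~\ref{count}, success with a $q$-fine splitting requires $\sum_\ell(5k)^\ell B_\ell\ge\Gamma Z/4$. Hence success has probability $o(1)$, uniformly in the random bits. Without success the error exceeds $1$. So for some fixed $\pi$ the expected error exceeds $\varepsilon$.

A method with accuracy $\varepsilon$ therefore has
$$N>\frac{\Gamma ZD}{64q}=\Omega(\Gamma K^{-7/2})\,Q\ge2^{c\sqrt{\log n}}Q.$$
\qed

\section{Proof of Theorem~\ref{block}}\label{app:block}

Take $K=\lfloor\frac16\sqrt{\log_2n}\rfloor$ and, for now, any $m\ge2H$. We will prove that $N\ge\Gamma Z/12-2$, so we may assume $N\le\Gamma Z$. Let $E_\ell=\mathbb{R}^D$. In each $E_\ell$ choose the vectors $\xi_\nu$ as a uniformly random orthonormal system, independently for different $\ell$. Let $M$ be the number of nodes.

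\paragraph{Distant queries.}
Let $\Lambda>0$ be the largest norm of the gradient of a piece of $F(y(\cdot))$. Neither $\Lambda$ nor $\|w_*\|$ depends on $D$ or on the vectors $\xi_\nu$. The function $\varphi$ is $\Lambda$-Lipschitz, and $\varphi(w)\le\Lambda\|w\|$. Define
\begin{align*}
\psi(w)&=2\Lambda\sqrt{\|w\|^2+4\Lambda^2}-\beta,\\
\widetilde\varphi(w)&=\max_{0\le\alpha\le1}\Big\{(1-\alpha)\varphi(w)+\alpha\psi(w)-\tfrac92\Lambda^2\alpha^2\Big\},
\end{align*}
where $\beta>0$ is chosen so that $\psi(w_*)=-2$. Then $\widetilde\varphi$ is convex, $\widetilde\varphi\ge\varphi$ and $\widetilde\varphi(w_*)=-2$.

The function $\psi$ is $2\Lambda$-Lipschitz and has a $1$-Lipschitz gradient. The optimal $\alpha$ is the projection of $(\psi-\varphi)/(9\Lambda^2)$ onto $[0,1]$, so it is $1/(3\Lambda)$-Lipschitz in $w$. Hence $\nabla\widetilde\varphi=(1-\alpha)\nabla\varphi+\alpha\nabla\psi$ is $2$-Lipschitz.

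Call $w$ \emph{distant} if $\|w\|\ge r=(\beta+9\Lambda^2)/\Lambda$. At a distant point $\alpha=1$. There $\widetilde\varphi>0$, and the oracle answer does not depend on the vectors $\xi_\nu$.

\paragraph{Blindness.}
Let a deterministic method produce $w_0,\dots,w_{N+1}$ from the values and gradients of $\widetilde\varphi$. Delete the distant points, keeping the original time labels. We claim that the remaining sequence is blind with probability tending to $1$ as $D\to\infty$, uniformly over methods.

Fix a map $\tau'$ from the nodes to $\{0,\dots,N+1,\infty\}$ that does not decrease from parent to child. Consider an auxiliary run in which distant queries are answered as before. Any other query at time $t$ is answered using only the constant $-2$ and the pieces of nodes with $\tau'_\nu\le t$. In this run, $w_t$ depends only on the vectors $\xi_\mu$ with $\tau'_\mu<t$. Given these, any other $\xi_\nu$ is uniform on the unit sphere of a subspace of dimension at least $D-M$. By Chebyshev's inequality,
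$$\Pr\big(\|w_t\|<r,\ |\langle\xi_\nu,w_t\rangle|>g_\nu\big)\le\frac{r^2}{g_\nu^2(D-M)}\qquad\text{for }t\le\tau'_\nu.$$
The number of triples $(\tau',\nu,t)$ does not depend on $D$. So with probability tending to $1$, none of these events occurs in any auxiliary run.

Removing pieces that do not attain the maximum at $p(w)$ changes neither $p(w)$ nor $\varphi(w)$. The true run therefore coincides with the auxiliary run in which $\tau'$ is its own vector of discovery times. This proves the claim.

\paragraph{The instance.}
Take $P=d_K$ independent copies $\widetilde\varphi_1,\dots,\widetilde\varphi_P$ and put
$$f(x)=\frac1P\sum_{a=1}^P\widetilde\varphi_a\big(x^{a,0}/d_0,\dots,x^{a,K}/d_K\big).$$
For each $\ell$, split the copies into $d_\ell$ groups of size $P/d_\ell$. The variables $x^{a,\ell}$ of one group form one block, with $L_i=2/(Pd_\ell^2)$. These blocks number fewer than $n$ and contribute $(K+1)\sqrt{2/P}$ to $S$.

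Add blocks on which $f$ does not depend, until there are $n$. Choose their constants so that $S=2(K+1)/\sqrt P$. The constants $L_i$ depend only on $n$. By Lemma~\ref{radius} we may take $R=20Z\sqrt{P(K+1)}$. With $\varepsilon=1/4$ this gives $Q=80(K+1)^{3/2}Z$.

Once the random bits and all other copies are fixed, a method for $f$ is a deterministic method for copy $a$. Hence, for large $D$, all $P$ sequences of non-distant points are blind with probability at least $3/4$. If the method has accuracy $1/4$, its error is at most $1/2$ with probability at least $1/2$. Fix an outcome in which both events occur. At least half of the copies then have $\widetilde\varphi_a\le-1$ at the output. For these copies the output is not distant and the sequence is successful.

\paragraph{Counting steps.}
Let $T_{a,\ell}$ count the steps $1\le t\le N$ at which the block containing $x^{a,\ell}$ takes a value that it has not had before. Each step creates at most one such value, so
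\begin{equation}\label{budget}
\sum_{a=1}^P\sum_{\ell=0}^Kd_\ell T_{a,\ell}\le PN.
\end{equation}

For a successful copy, let every point of its sequence be a round. By Lemma~\ref{order}(b), this splitting is $1$-fine. A restless node $\nu$ of level $\ell$ must then take more than $J$ values outside $[-g_\nu,g_\nu]$. By blindness, each of them comes from a value of $x^{a,\ell}$ that first appears in the sequence during $I_\nu$. So \eqref{alive} gives $JB_\ell\le2^{K-\ell}T_{a,\ell}$, and
$$(5k)^\ell B_\ell\le\frac{200H\,5^K}{\sqrt k}\,d_\ell T_{a,\ell}\le d_\ell T_{a,\ell}.$$
Lemma~\ref{count} now yields $\Gamma Z/2\le4(N+2)+\sum_\ell d_\ell T_{a,\ell}$. Averaging over the successful copies and using \eqref{budget}, we get $\Gamma Z/2\le6N+8$. Thus $N\ge\Gamma Z/12-2$.

\paragraph{General $R$ and $\varepsilon$.}
Given $R,\varepsilon$ with $Q\ge n$, choose the largest $m$ with $80(K+1)^{3/2}Z\le Q$. Since $n\ge2^{36K^2}$, we have $m\ge2H$ and $Z\ge Q/(160(K+1)^{3/2})$. Replace $f(x)$ by $\rho^2f(x/\rho)$ with $\rho=2\sqrt\varepsilon$. This preserves the constants $L_i$, turns accuracy $1/4$ into $\varepsilon$, and leaves a minimizer of norm at most $R$. Therefore
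$$N=\Omega(\Gamma K^{-3/2})\,Q\ge2^{c\sqrt{\log n}}Q.$$
Larger block dimensions are obtained by adding unused variables. \qed

\end{document}
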